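# Cooperative SGD with Arbitrary Mixing Matrices: The Optimal Exponent without Connectivity

Claude

*Autonomous unpublished manuscript*

## Abstract

In Cooperative SGD, clients alternate stochastic gradient steps with weighted averaging. Its non-convex analyses normally assume that averaging drives the clients to consensus. Sarkar and Jain dropped this assumption, allowing asymmetric and dynamic mixing matrices as well as client selection, but their bound has an error floor. We remove the floor and determine the optimal convergence exponent. Suppose that $n$ selected clients share a smooth non-convex loss. For every sequence of $K$ stochastic mixing matrices, suitable learning rates give a sampled client model with expected squared gradient norm $\tilde O(K^{-2/(3n+1)})$. No deterministic schedule with learning rates at most $1/L$ improves this exponent, even for symmetric positive matrices and the best iterate of the best client. For the averaged model, the optimal rate is $\Theta(1/\log K)$. We also extend the polynomial upper bound to non-IID data.

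## 1 Introduction

Distributed versions of stochastic gradient descent (SGD) differ mainly in who averages with whom, and when. The Cooperative SGD framework of Wang and Joshi [2] records these choices in a fixed symmetric mixing matrix. Sarkar and Jain [1] extended it to arbitrary sequences of stochastic matrices, with a fraction $c$ of the $m$ clients selected in each round. We ask how fast the method converges at this level of generality.

**The Error Floor**: Write $\Delta$ for the initial loss gap and $\tau$ for the communication period. Theorem 1 of [1] bounds the mean squared gradient norm at the averaged model by

$$
4\left[\frac{2\Delta}{\eta_{\rm eff}K}+\frac{\eta_{\rm eff}L\sigma^2}{cm}+\frac{\delta L^2}{cm}\|X_1\|_F^2+\eta^2\sigma^2L^2\delta(K-1)\right].
$$

Here $\eta_{\rm eff}\le\eta$, the matrix $X_1$ holds the initial models, and $\delta$ measures the departure from uniform aggregation. The conditions of that theorem imply $\eta^2\delta K(K-\tau)\le 1/(6L^2)$. For $K\ge2\tau$, the bound is therefore at least $8\sqrt{3\delta}\,L\Delta$ for every admissible learning rate. It does not tend to zero for any fixed $\delta>0$.

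**Mixing without Connectivity**: Isolated clients find stationary points, and so do clients that average frequently. The difficulty lies between these cases. Clients may drift apart and then be averaged, which can raise a non-convex loss. We show that a mixing sequence can cause this over a wide range of time scales, and that the number of clients limits the range.

**Contributions**:

- We prove the rate $\tilde O(K^{-2/(3n+1)})$, with $n=cm$, for every mixing sequence. We assume no connectivity, spectral gap, double stochasticity, lower bound on the weights, or bound on the gradients.
- We prove that the exponent is optimal for every $n\ge2$.
- In the criterion of [1], with a constant learning rate, we replace the floor by the optimal rate $O(1/\log K)$. A polynomial rate requires both a varying learning rate and an output other than the averaged model.

## 2 Related Work

Ghadimi and Lan [3] established the rate $O(K^{-1/2})$ for a single client. Lian et al. [4] and Wang and Joshi [2] obtained distributed versions under a spectral gap. Koloskova et al. [5] allowed changing doubly stochastic matrices that contract disagreement over windows of fixed length. Takezawa et al. [6] refined the dependence on the spectrum. Zhang et al. [7] allowed varying spectral gaps, but their iteration bound involves the reciprocal of the smallest gap.

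Work on asymmetric dynamic networks includes stochastic gradient push [8], Pull-with-Memory [9], and stochastic Push-Pull [10]. These methods add correction variables and assume strong connectivity, at least over bounded windows. We know of no earlier polynomial rate for non-convex Cooperative SGD that covers every mixing sequence.

Our upper bound is a finite-horizon relative of the decomposition-separation theorem for non-homogeneous Markov chains [11], which Bolouki and Malhamé [12] applied to consensus. The search for consecutive factors of stable rank is borrowed from Ramsey arguments for monoids [13, 14]. Here it must be made quantitative for approximate rank.

The closest lower bound is that of Drori and Shamir [15] for one client. From them we take a linear coordinate, noise that raises the loss in fresh coordinates, and a final modification that bounds the loss below. We also use a chain of gated coordinates, as in Carmon et al. [16], and the regularization of Lasry and Lions [17]. The new ingredient is a mechanism by which averaging raises the loss geometrically.

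## 3 Notations

A matrix is *stochastic* if it is nonnegative and its rows sum to one. We write $M_j$ for row $j$ of $M$, $M_S$ for the rows indexed by $S$, and $\|M\|_\infty=\max_j\|M_j\|_1$. The all-ones vector is $\mathbf 1$. The Euclidean norm is $\|\cdot\|$, and $\|Z\|_*=(\mathbb E\|Z\|^2)^{1/2}$. The letter $C$ denotes an absolute constant that may change between occurrences. Logarithms are natural unless a base is shown.

## 4 Problem Formulation

The goal is a near-stationary point of $F=\frac1m\sum_{i=1}^mF_i$. At each iteration, number the selected clients $1,\dots,n$. Unselected clients have zero weight, as in [1], so the update is

$$
x_{k+1}^i=\sum_{j=1}^nA_k(i,j)\,(x_k^j-\eta_kg_k^j),\qquad x_0^i=x_0,\qquad 0\le k<K. \tag{1}
$$

Each $A_k$ is an $n\times n$ stochastic matrix, and a local step has $A_k=I$. The matrices and selections are deterministic. If they are random but independent of the gradient samples, one can condition on them. We put

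$$
\Phi_{k,l}=A_{l-1}\cdots A_k,\qquad u_k=\frac1n\sum_ix_k^i .
$$

We follow the description in [1], where $w_{ji}$ is the contribution of client $j$ to client $i$. Thus $A_k(i,j)=w_{ji}$, which agrees with their FedAvg and D-PSGD examples. Their matrix recursion is printed with the opposite transpose. The two conventions coincide on the symmetric matrices used in our lower bounds.

We use no auxiliary variables. With one, arbitrary matrices could overwrite every client by an anchor that stays at $x_0$, and no convergence theorem would hold.

## 5 Proposed Framework: Clustered Mixing Sequences

Let $1\le r\le n$ and $T\ge1$. Call the sequence **$(r,T)$-clustered** if, in every product $\Phi_{k,k+T}$, any $r+1$ rows include two at $\ell_1$ distance at most $1/2$.

The case $r=1$ is a conventional mixing assumption. **Every sequence is $(n,1)$-clustered**, because the condition is then empty.

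A *window schedule* acts on one interval, divided into rounds $0,\dots,R$ of equal length. It uses $\eta_k=1/(2LB)$ in the first $B$ iterations of each of the rounds $1,\dots,R$, and $\eta_k=0$ elsewhere. The mixing in (1) takes place at every iteration.

## 6 Convergence Analysis for the IID Scenario

### 6.1 Assumptions

1. **Smoothness**: each $\nabla F_i$ is $L$-Lipschitz.
2. **Lower Bounded**: $F(x_0)-\inf F\le\Delta$.
3. **Unbiased Gradients**: given the past, $g_k^i$ has mean $\nabla F(x_k^i)$.
4. **Bounded Variance**: given the past, $g_k^i$ has variance at most $\sigma^2$.
5. **Mixing Matrix**: each $A_k$ is stochastic.
6. **Client Selection**: the number $n$ of selected clients is fixed.

### 6.2 Convergence Bounds

**Theorem 1.** *Let Assumptions 1–6 hold and let the sequence be $(r,T)$-clustered. Let $R,B\ge1$ be integers, put $\ell=n\log(2nR)$, and suppose that*

$$
K\ge CR\,(B+T\ell)\,\big(Cn^4\ell R^{3/2}\big)^{r-1}. \tag{2}
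$$

*Then there are a window schedule, times $k_1,\dots,k_R$ and clients $i_1,\dots,i_R$ such that*

$$
\frac1R\sum_{t=1}^R\mathbb E\|\nabla F(x_{k_t}^{i_t})\|^2\le\epsilon_{IID}:=\frac{10L\Delta}{R}+\frac{82\sigma^2}{B}.
$$

*The window, times and clients depend only on the matrices and on $r,T,R,B$. If the matrices are doubly stochastic, then every client $j$ satisfies*

$$
\frac1R\sum_{t=1}^R\mathbb E\|\nabla F(x_{k_t}^{j})\|^2\le3n^2\epsilon_{IID}.
$$

*Proof.* See Section B.

### 6.3 Optimized Learning Rate

**Corollary 1.** *For every $K$, one can choose the schedule and sample a client iterate $\hat x$ so that*

$$
\mathbb E\|\nabla F(\hat x)\|^2\le C(L\Delta+\sigma^2)\,n^4\log(2nK)\left(\frac TK\right)^{2/(3r+1)}.
$$

*In particular, every mixing sequence admits the rate $\tilde O(K^{-2/(3n+1)})$.*

*Proof.* See Section B.4.

### 6.4 Lower Bounds

An *instance* is a loss, in some finite dimension, together with gradient oracles satisfying Assumptions 1–4. As these assumptions permit, the noise distribution may depend on the client and the query point.

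**Theorem 2.** *Fix $n\ge2$ and $L,\Delta,\sigma,\alpha>0$. For all large $K$, there are symmetric doubly stochastic matrices $A_0,\dots,A_{K-1}$ with positive entries and the following property. For every deterministic schedule $\eta_k\in[0,1/L]$, some instance satisfies, with probability one,*

$$
\min_{k\le K}\min_{i\le n}\|\nabla F(x_k^i)\|^2\ge K^{-2/(3n+1)-\alpha}.
$$

The next theorem treats the averaged model and constant learning rates.

**Theorem 3.** *(a) Under Assumptions 1–6, for $K\ge2$, the constant learning rate $\eta=\log K/(4LK)$ gives*

$$
\frac1K\sum_{k<K}\mathbb E\|\nabla F(u_k)\|^2\le\frac{16L\Delta}{\log K}+\frac{\sigma^2\log^2K}{8\sqrt K}.
$$

*The same bound holds for each client's iterates.*

*Now fix $n\ge2$ and $L,\Delta,\sigma>0$, and let $K$ be large.*

*(b) If all $A_k=I$, then for every deterministic schedule in $[0,1/L]$, some instance has $\min_k\|\nabla F(u_k)\|^2=\Omega(1/\log K)$ almost surely.*

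*(c) There are symmetric doubly stochastic matrices such that, for every constant $\eta\in[0,1/L]$, some instance has $\min_{k,i}\|\nabla F(x_k^i)\|^2=\Omega(1/\log^2K)$ almost surely.*

*Proofs.* See Sections C and D.

### 6.5 Comments on the IID Case

The table compares the guarantees for arbitrary mixing sequences.

| Result | Learning rate | Measured at | Upper bound | Lower bound |
|---|---|---|---|---|
| [1], $\delta>0$ | constant | averaged model | does not vanish | none |
| Theorem 3 | constant or scheduled | averaged model | $O(1/\log K)$ | $\Omega(1/\log K)$ |
| Theorem 3 | constant | client models | $O(1/\log K)$ | $\Omega(1/\log^2K)$ |
| Theorems 1, 2 | scheduled | client models | $\tilde O(K^{-2/(3n+1)})$ | $K^{-2/(3n+1)-o(1)}$ |

**Client Selection**: Error $\epsilon$ takes $\epsilon^{-(3n+1)/2+o(1)}$ iterations in the worst case. Each additional selected client costs a factor of about $\epsilon^{-3/2}$. This is a cost of the averaging imposed by (1): a client allowed to discard its messages could run SGD alone.

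**Asymmetry**: Theorem 2 uses symmetric matrices, so asymmetry does not worsen the worst-case exponent.

**Knowledge of the Matrices**: The schedule in Theorem 1 depends on the mixing sequence, and Theorem 2 allows the same knowledge. Advance knowledge can be replaced by $r$ parallel runs. Indeed, the proof chooses its window from $r$ partitions of time fixed in advance. Use one run per partition and restart it from $x_0$ at each window. The matrices are then needed only afterwards, to select the output.

## 7 Convergence Analysis for the Non-IID Scenario

### 7.1 Assumptions

In Assumption 3, each stochastic gradient now has the gradient of its own client's loss as its mean. We add:

7. **Bounded Dissimilarities**: $\frac1m\sum_i\|\nabla F_i(x)-\nabla F(x)\|^2\le\kappa^2$ for all $x$.

Put $\bar\kappa=\max_i\sup_x\|\nabla F_i(x)-\nabla F(x)\|$, so that $\bar\kappa^2\le m\kappa^2$.

### 7.2 Convergence Bounds

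**Theorem 4.** *Under these assumptions, Theorem 1 holds with $\epsilon_{IID}$ replaced by*

$$
\epsilon_{NIID}=\epsilon_{IID}+82\bar\kappa^2 .
$$

*Proof.* See Section B.

### 7.3 Comments on the Non-IID Case

A residual of order $m\kappa^2$ is unavoidable when the other terms vanish. Take exact gradients, $F_1(x)=\frac12(x-a)^2$, and $F_i(x)=\frac12(x+\frac a{m-1})^2$ for $i>1$. Then $\kappa^2=a^2/(m-1)$. If $x_0=a$ and all clients copy client 1, no model moves, and $|\nabla F|^2=(m-1)\kappa^2$ at all times.

## 8 Standard Algorithms as Special Cases

**FedAvg and Periodic Averaging**: Suppose that one server aggregates every $\tau$ iterations, with arbitrary changing weights and selections. The sequence is $(1,\tau)$-clustered. In the IID case, Theorem 1 reaches error $\epsilon$ in $O(L\Delta\sigma^2/\epsilon^2)+\tilde O(n\tau L\Delta/\epsilon)$ iterations.

**Several Servers**: Suppose that every $\tau$ iterations, each of $r$ servers forms an arbitrary weighted average and each client downloads one of them. The sequence is $(r,\tau)$-clustered. The exponent is $2/(3r+1)$ regardless of the number of clients.

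**D-PSGD**: For any doubly stochastic sequence, the rate $\tilde O(K^{-2/(3n+1)})$ holds at every client. When such a sequence also has a uniform spectral gap, the bounds of [5] give a linear speedup in $n$ and are preferable to ours.

## 9 Conclusion

Cooperative SGD on a shared non-convex loss can be tuned to converge polynomially under every mixing sequence, and its worst-case exponent is $2/(3n+1)$. We have not optimized the logarithms or the polynomial factor in $n$. Our lower bound concerns deterministic learning rates shared by the clients. Randomized, gradient-dependent and client-specific learning rates remain open.

# Supplementary Materials

## A Proof Preliminaries

For an $s\times n$ matrix $M$, let $V(M)$ be the sum of the absolute values of its $s\times s$ minors. For an $n\times n$ stochastic matrix $P$, put

$$
v_s(P)=\max_{|S|=s}V(P_S).
$$

This is the row-sum norm of the $s$-th compound matrix. We have $v_1(P)=1$, and we set $v_{n+1}(P)=0$.

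**Lemma 1.** *Let $M,M'$ be $s\times n$ stochastic matrices, let $P,Q$ be $n\times n$ stochastic matrices, and let $a\ne b$. Then:*

- *(a) $V(M)\le1$ and $V(M)\le1-\sum_jM(a,j)M(b,j)$;*
- *(b) $V(MP)\le V(M)v_s(P)\le V(M)$ and $v_s(PQ)\le v_s(P)v_s(Q)$;*
- *(c) $|V(M)-V(M')|\le s\|M-M'\|_\infty$;*
- *(d) $V(M)\le\|M_a-M_b\|_1$.*

*Proof.* For any real $M$, expanding the determinants gives

$$
V(M)\le\sum_{j_1,\dots,j_s\text{ distinct}}\ \prod_a|M(a,j_a)|\le\prod_a\|M_a\|_1 .
$$

For stochastic $M$, the middle sum is the probability that independent draws from the rows are distinct. This gives (a). Part (b) follows from Cauchy–Binet. For (c), replace one row at a time and use multilinearity and the displayed bound. For (d), subtract row $b$ from row $a$. ∎

Let $\phi_s(y)$ be the result of $s$ exact gradient steps on $F$, of size $\eta$, started at $y$. In the IID case set $\bar\kappa=0$. The next lemma is a Grönwall estimate.

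**Lemma 2.** *Suppose that iterations $k,\dots,k+B-1$ use learning rate $\eta$. Let $y$ be square integrable and determined by the history at time $k$. Put $\nu=\eta\sigma\sqrt B+\eta B\bar\kappa$. For $0\le s\le B$,*

$$
\|x_{k+s}^i-\phi_s(y)\|_*\le(1+\eta L)^s\Big(\sum_j\Phi_{k,k+s}(i,j)\|x_k^j-y\|_*+\nu\Big).
$$

*Proof.* Let $E_s$ be the vector of left sides, and unroll (1). The noise contributions of different iterations are orthogonal in $L^2$. Each has norm at most $\eta\sigma$, by convexity. Each bias contribution has norm at most $\eta\bar\kappa$. Hence, entrywise,

$$
E_s\le\Phi_{k,k+s}E_0+\nu\mathbf 1+\eta L\sum_{l<s}\Phi_{k+l,k+s}E_l .
$$

The claim follows by induction, using $\Phi_{k+l,k+s}\Phi_{k,k+l}=\Phi_{k,k+s}$ and $\Phi_{k+l,k+s}\mathbf 1=\mathbf 1$. ∎

## B Proof of Theorems 1 and 4

Lemma 3 finds a window in which the approximate rank of the products is stable. Lemma 4 turns stable rank into nearly isolated groups. We then bound the effect of the remaining interaction between groups.

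Throughout this section, let

$$
\beta=\frac1{40000\,n^4\sqrt R},\qquad\gamma=\frac{(2n)^{-n}\beta}R,\qquad N_0=\lceil\beta^{-1}\log(1/\gamma)\rceil .
$$

Define lengths recursively by

$$
T_r=T\lceil\log_2(1/\gamma)\rceil,\qquad H_s=(R+1)(B+T_s),\qquad T_{s-1}=(N_0+1)H_s .
$$

We have $T_r\le CT\ell$ and $B+T_{s-1}\le Cn^4\ell R^{3/2}(B+T_s)$. Thus (2) implies $K\ge H_1$. An *$s$-window* is an interval $[aH_s,(a+1)H_s)\subseteq[0,K)$ with $a$ an integer.

### B.1 Finding a Window

**Lemma 3.** *For some $s\in\{1,\dots,r\}$, every product of $T_s$ consecutive matrices has $v_{s+1}\le\gamma$, and the product over some $s$-window has $v_s\ge1-\beta$.*

*Proof.* The first property holds for $s=r$, by Lemma 1(b),(d). Take the smallest $s$ for which it holds. If $s=1$, any $1$-window works.

Otherwise, some interval of length $T_{s-1}$ has $v_s>\gamma$. It contains $N_0$ disjoint $s$-windows. If each had $v_s<1-\beta$, Lemma 1(b) would give $v_s\le(1-\beta)^{N_0}\le\gamma$ for the whole interval, a contradiction. ∎

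### B.2 Structure of the Window

**Lemma 4.** *Let $0<\theta\le1/(70n^4)$ and $|S|=s$. Let $P$ be stochastic, with $V(P_S)\ge1-\theta$ and $v_{s+1}(P)\le(2n)^{-n}\theta$.*

*(i) There is a stochastic $n\times s$ matrix $U$ with $\|P-UP_S\|_\infty\le6n^3\theta$.*

*(ii) If $M$ is a stochastic $s\times n$ matrix with $V(MP)\ge1-\theta$, there is a bijection $\pi$ from its rows to $S$ such that, for every row $a$,*

$$
\sum_jM(a,j)\|P_j-P_{\pi(a)}\|_1\le34n^4\theta .
$$

*Proof.* (i) For $a\in S$, choose a column $c_a$ with $P(a,c_a)\ge1/n$. Lemma 1(a) gives $P(b,c_a)\le n\theta$ for $b\in S\setminus\{a\}$, so these columns are distinct. By Gershgorin's theorem, every eigenvalue of $Z=(P(b,c_a))_{b,a\in S}$ has modulus at least $1/n-n^2\theta\ge1/(2n)$. Hence $|\det Z|\ge(2n)^{-n}$.

Fix a row $j$. Choose the row vector $u$ so that $\rho=P_j-uP_S$ vanishes on the columns $c_a$. If $j\in S$, then $\rho=0$. Otherwise, the minor on rows $S\cup\{j\}$, the columns $c_a$ and one further column $l$ has absolute value $|\det Z|\,|\rho_l|$. Summing over $l$ gives $\|\rho\|_1\le\theta$. In both cases $|\sum_au_a-1|\le\theta$.

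Write $u=u^+-u^-$ for the positive and negative parts. Since $(uZ)_a=P(j,c_a)\ge0$, we have $u_a\ge-n^2\theta\|u^+\|_1$. Therefore

$$
\|u^-\|_1\le n^3\theta\|u^+\|_1,\qquad\|u^+\|_1\le1+\theta+\|u^-\|_1 .
$$

These inequalities give $\|u^+\|_1\le2$ and $\|u^-\|_1\le2n^3\theta$. Set $U_j=u^+/\|u^+\|_1$. Then $\|U_j-u\|_1\le\theta+4n^3\theta$, and (i) follows.

(ii) Put $\Lambda=MU$. Since $V(\Lambda P_S)\le|\det\Lambda|$, part (i) and Lemma 1(c) give $|\det\Lambda|\ge1-7n^4\theta\ge0.9$. Every row of $\Lambda$ has Euclidean norm at most one. By Hadamard's inequality, every row has norm at least $1-7n^4\theta$. The largest entry of row $a$ therefore satisfies

$$
\Lambda(a,\pi(a))\ge\|\Lambda_a\|^2\ge1-14n^4\theta\ge0.8 .
$$

If two rows had the same $\pi(a)$, Lemma 1(a) would give $|\det\Lambda|\le0.36$. So $\pi$ is a bijection. Finally,

$$
\sum_jM(a,j)\|P_j-P_{\pi(a)}\|_1\le6n^3\theta+2\big(1-\Lambda(a,\pi(a))\big)\le34n^4\theta .\qquad∎
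$$

### B.3 Proof of the Theorems

Use the window of Lemma 3 and its window schedule. In round $t\in\{0,\dots,R\}$, let $\Gamma_t$ be the product of the first $B$ matrices and $P_t$ the product of the remaining $T_s$. Put $Q_t=P_t\Gamma_t$, $Q_{-1}=I$, and

$$
\beta_t=1-v_s(Q_tQ_{t-1}).
$$

Let $S_{t+1}$ be a row set attaining $v_s(Q_tQ_{t-1})$. By Lemma 1(b), the product of $1-\beta_t$ over either parity class of $t$ is at least $1-\beta$. Hence $\sum_t\beta_t\le-2\log(1-\beta)\le4\beta$.

For $1\le t\le R$, apply Lemma 4 with

$$
P=P_{t-1},\qquad S=S_t,\qquad M=(Q_t)_{S_{t+1}},\qquad\theta_t=\beta_t+\beta_{t-1}+\beta/R .
$$

Its hypotheses follow from Lemma 1(b), the choice of $\gamma$, and $\sum_t\theta_t\le9\beta$. Using the resulting bijections, label $S_t=\{i_t^1,\dots,i_t^s\}$ so that

$$
\sum_jQ_t(i_{t+1}^a,j)\,\big\|(P_{t-1})_j-(P_{t-1})_{i_t^a}\big\|_1\le b_t:=34n^4\theta_t . \tag{3}
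$$

Note that $b:=\sum_tb_t\le1/(108\sqrt R)$.

Let $k_t$ be the start of round $t$. Write

$$
z_t^j=x_{k_t}^j,\qquad w_t^j=x_{k_t+B}^j,\qquad y_t^a=z_t^{i_t^a}.
$$

Then $z_t=P_{t-1}w_{t-1}$ and $w_0^j=z_1^j=x_0$. Put $\phi=\phi_B$ and define the finite quantities

$$
D=\max_{0\le t\le R,\ j}\|w_t^j-x_0\|_*,\qquad G^2=\max_a\frac1R\sum_{t=1}^R\|\nabla F(y_t^a)\|_*^2 .
$$

**Bounding the error of one round.** We have

$$
\|z_t^j-y_t^a\|_*\le D\,\big\|(P_{t-1})_j-(P_{t-1})_{i_t^a}\big\|_1 . \tag{4}
$$

Apply Lemma 2 with $y=y_t^a$, and average with row $i_{t+1}^a$ of $P_t$. Since $(1+\eta L)^B\le2$, (3) and (4) show that $e_t^a=y_{t+1}^a-\phi(y_t^a)$ satisfies

$$
\|e_t^a\|_*\le2(b_tD+\nu). \tag{5}
$$

For $g=\nabla F(y)$, induction gives $L\|\phi_l(y)-y\|\le((1+\eta L)^l-1)\|g\|$. Consequently,

$$
\|\phi(y)-y\|\le\frac{\|g\|}L,\qquad\Big\|\phi(y)-y+\frac g{2L}\Big\|\le\Big(\sqrt e-\frac32\Big)\frac{\|g\|}L\le\frac{0.15\|g\|}L . \tag{6}
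$$

**Bounding $D$.** Let $Y=\max_{1\le t\le R,\,a}\|y_t^a-x_0\|_*$. By (5), (6) and Cauchy–Schwarz,

$$
Y\le RG/L+2bD+2R\nu .
$$

Lemma 4(i) gives $\|z_t^j-x_0\|_*\le Y+bD$ for every $j$. Also $\|\nabla F(x_0)\|\le RG$, because $y_1^a=x_0$. Lemma 2 with $y=x_0$ now yields

$$
D\le RG/L+2(Y+bD+\nu)\le3RG/L+6bD+6R\nu .
$$

Since $b\le1/12$, we obtain $LD\le6R(G+2L\nu)$. The bound on $b$ then gives

$$
\frac{80L^2b^2D^2}R\le\frac12\big(G^2+4L^2\nu^2\big). \tag{7}
$$

**Final result.** Let $g=\nabla F(y_t^a)$. By (6), $y_{t+1}^a=y_t^a-(g+d)/(2L)$, where $\|d\|\le0.3\|g\|+2L\|e_t^a\|$. Smoothness gives

$$
F(y_{t+1}^a)-F(y_t^a)\le\frac{\|d\|^2-\|g\|^2}{4L}\le-\frac{\|g\|^2}{5L}+2L\|e_t^a\|^2 .
$$

Sum over $t$, take expectations and use (5):

$$
G^2\le\frac{5L\Delta}R+80L^2\nu^2+\frac{80L^2b^2D^2}R .
$$

Now apply (7) and $L^2\nu^2\le(\sigma^2/B+\bar\kappa^2)/2$ to get

$$
G^2\le\mathcal E:=\frac{10L\Delta}R+82\Big(\frac{\sigma^2}B+\bar\kappa^2\Big).
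$$

This is the first claim of both theorems, with $i_t=i_t^1$.

Suppose next that the matrices are doubly stochastic, and fix $j$. Column $j$ of $Q_t$ has an entry at least $1/n$. Apply Lemma 4(i) to $P_t$ and $S_{t+1}$ with $\theta=9\beta$, and multiply by $\Gamma_t$. Every row of $Q_t$ is then within $1/(2n)$ of a convex combination of its rows in $S_{t+1}$. Hence some $a$, depending on $t$, has $Q_t(i_{t+1}^a,j)\ge1/(2n)$.

By (3) and (4), $\|z_t^j-y_t^a\|_*\le2nb_tD$. Using (7),

$$
\frac1R\sum_{t=1}^R\|\nabla F(z_t^j)\|_*^2\le2nG^2+\frac{8n^2L^2b^2D^2}R\le3n^2\mathcal E .\qquad∎
$$

### B.4 Proof of Corollary 1

For $B=R$, condition (2) follows from $K\ge TR^{(3r+1)/2}(Cn^5\log(2nK))^r$. For a large enough absolute constant $C'$, this holds with

$$
R=\left\lfloor\frac{(K/T)^{2/(3r+1)}}{C'n^4\log(2nK)}\right\rfloor .
$$

If $R\ge1$, sample $t$ uniformly and return $x_{k_t}^{i_t}$. If $R=0$, return $x_0$ and use $\|\nabla F(x_0)\|^2\le2L\Delta$. ∎

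## C Proof of Theorem 2

After rescaling, and reducing the noise if necessary, assume $L=\Delta=1$ and $\sigma\le1$. We construct a function with constant slope in one coordinate, whose other coordinates keep its value high at all iterates. Lemma 5 makes it bounded below, and Lemma 6 gives the construction. We then choose the matrices.

Define the *margin* of a function by $\mu(f)=f-\frac12\|\nabla f\|^2$. Margins add over disjoint blocks of coordinates. If $f$ is $1$-smooth, a gradient step shows that $\mu(f)\ge\inf f$.

### C.1 Bounding the Loss from Below

**Lemma 5.** *If $f$ is $\frac12$-smooth, there is a $1$-smooth $F\ge0$ with $F=f$ and $\nabla F=\nabla f$ wherever $\mu(f)\ge0$.*

*Proof.* Put

$$
g(y)=\sup_z\big\{f(y+z)-\tfrac12\|z\|^2\big\},\qquad F(x)=\inf_y\big\{g^+(y)+\tfrac12\|x-y\|^2\big\},
$$

where $g^+=\max(g,0)$. The function $g^++\frac14\|\cdot\|^2$ is finite and convex, being a supremum of convex functions. Hence

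$$
F(x)+\tfrac12\|x\|^2=\inf_y\big\{g^+(y)+\tfrac14\|y\|^2+\tfrac14\|y-2x\|^2\big\}
$$

is convex. Also $F-\frac12\|\cdot\|^2$ is concave, being an infimum of affine functions. So $F$ is $1$-smooth. The definitions give $F\ge\max(f,0)$.

For $y=x-\nabla f(x)$, the concave maximization defining $g(y)$ is solved by $z=\nabla f(x)$. Thus $g(y)=\mu(f)(x)$. If this is nonnegative, then $F(x)\le f(x)$. The nonnegative function $F-f$ therefore vanishes at $x$, and so does its gradient. ∎

### C.2 Constructing the Instance

Let $0<\epsilon\le1/2$ and $0<\zeta\le1/n$. For a large absolute constant $C_1$, set

$$
\eta^*=\frac{C_1n\epsilon}{\sigma^2},\qquad N=\Big\lceil C_1\log\frac{2nK}{\sigma\zeta}\Big\rceil,\qquad\mathcal T(\beta)=\frac{C_1N}{\beta^2}\log\frac2\beta .
$$

The *load* of a set of iterations is the sum of those of its learning rates that are at most $\eta^*$.

**Lemma 6.** *Let the $A_k$ be doubly stochastic with all entries at least $\zeta$, and let $\eta_k\in[0,1]$. Suppose that one of the following holds.*

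*(A) The total load is at most $1/(2\epsilon)$.*

*(B) There are $\beta\in[\zeta,1/16]$, a set $U$ of at least two clients, a client $j\in U$, and disjoint intervals $I_1<\dots<I_N$ such that:*

1. *Each $I_a$ has load at least $\mathcal T(\beta)$, and the total load up to the end of $I_N$ is at most $1/(2\epsilon)$.*
2. *In each $I_a$, the sum of $1-A_k(j,j)$ over all iterations but the last is at most $\beta/2$.*
3. *The last matrix of each $I_a$ has $A_k(i,j)\ge8\beta$ for all $i\in U$.*
4. *From the start of $I_1$ to the end of $I_N$, the sum of $\max_{i\in U}\sum_{l\notin U}A_k(i,l)$ is at most $\beta$.*

*Then some instance has $\|\nabla F(x_k^i)\|^2\ge\epsilon$ for all $k\le K$ and all $i$, with probability one.*

*Proof.* Let $\psi(s)=3s^2-2s^3$ on $[0,1]$, extended by $0$ on the left and $1$ on the right. Let $\chi$ be odd with $\chi'(s)=(1-|s|)^+$. Let $c_0$ be a small absolute constant, chosen before $C_1$. Start at $x_0=0$ and run (1) on

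$$
f=1-\sqrt\epsilon\,t+\sum_{k:\,\eta_k>0}q_k+\sum_{a=1}^Nh_a .
$$

The summands use disjoint coordinates. In case (A), omit the $h_a$.

**The clock.** At time $k$, every client has $t=\sqrt\epsilon\sum_{l<k}\eta_l$. This value identifies each iteration with $\eta_k>0$. We may therefore prescribe the noise by iteration and still obtain oracles that depend only on the client and the query point. At all other clock values the noise is zero.

Every noise term below carries a fresh fair sign. A query receives at most two terms, each of norm at most $\sigma/2$. So Assumptions 3 and 4 hold.

**Large learning rates.** On a block $z\in\mathbb R^n$, let

$$
q_k(z)=c_0\rho_k^2\,\psi(\|z\|^2/\rho_k^2),\qquad\rho_k=\frac{\eta_k\sigma}{2\sqrt n}.
$$

At iteration $k$, client $i$ receives noise $\pm\sigma e_i/2$ in this block. Before that, all clients are at zero. Afterwards, each holds a convex combination of $n$ fixed orthogonal vectors of length $\eta_k\sigma/2$. Such a combination has norm at least $\rho_k$, so $\nabla q_k=0$ there and the description persists.

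The margin of $q_k$ thus changes from zero to $c_0\rho_k^2$. This is at least $\epsilon\eta_k$ when $\eta_k>\eta^*$. At every iterate of time $k$, we conclude that

$$
\mu(f)\ge1-\frac\epsilon2-\epsilon\cdot\operatorname{load}[0,k)+\sum_a\mu(h_a). \tag{8}
$$

**The functions $h_a$.** Put $D_l=2^l\sigma/(2K)$ and $\lambda=c_0\beta^2/4$. Block $a$ has coordinates $y_0,\dots,y_a$. Write $s_0=|y_0|/D_0$ and $s_l=y_l/D_l$ for $l\ge1$. Define $h_a=h^-+h^+$, where

$$
h^-=-\lambda\sum_{l=1}^aD_l^2\,\psi\Big(\frac{s_{l-1}-1+2\beta}\beta\Big)\chi(s_l),
$$

$$
h^+=c_0w^2D_a^2\,\psi\Big(\frac{s_a-u}w\Big)\psi\Big(\frac{1-3\beta-s_{a-1}}\beta\Big).
$$

At the first iteration of $I_a$ with $\eta_k\ge1/K$, give client $j$ noise $\pm D_0/\eta_k$ in $y_0$. This is the only noise in the block. All clients' values of $y_0$ have a common sign, and the $s_l$ do not depend on that sign.

For $a<N$, take $u=w=\beta$. For $a=N$, take $w=\zeta/(4nK)$. If this block is run without $h^+$, at most $nK$ values of $s_N$ are queried. Choose $(u,u+w)\subseteq(0,\zeta/2)$ to avoid all of them.

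Each term of $h_a$ involves two adjacent coordinates. It is $Cc_0$-smooth, because $w\le\beta$ and $D_l=2D_{l-1}$. It is locally constant in $y_0$ near zero, so the absolute value is harmless. Each $q_k$ is also $Cc_0$-smooth. Hence $f$ is $\frac12$-smooth for small $c_0$. Moreover, everywhere,

$$
\mu(h_a)\ge\inf h_a\ge-\lambda D_a^2=-c_0\beta^2D_{a-1}^2 . \tag{9}
$$

**During $I_a$.** Before its noise term, block $a$ is zero and has zero margin. From then until the last mixing of $I_a$, the following statements hold by simultaneous induction.

*Every client other than $j$ has all $s_l\in[0,\beta/2]$, zero gradient and nonnegative margin.* Indeed, a mixing step raises the maximum over these clients by at most $\max_{i\ne j}A_k(i,j)\le1-A_k(j,j)$, and condition 2 applies. Near their points $h^-$ vanishes. Also $\nabla h^+=0$ there, since $s_a\notin(u,u+w)$. For $a=N$, this uses that the runs with and without $h^+$ have agreed so far.

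*Client $j$ has all $s_l\in[0,1]$, and its gradient steps never decrease them.* For $h^-$, the derivative in $s_l$ is nonpositive and vanishes at $s_l=1$. Smoothness and $\eta_k\le1$ prevent a step from crossing $1$. By condition 2, mixing lowers each $s_l$ by at most $\beta/2$ in total.

*At client $j$, $\nabla h^+=0$.* Until its $s_{a-1}$ first exceeds $1-2\beta$, every client has $s_a=0$. From then on, client $j$ has $s_{a-1}\ge1-3\beta$. In either case one factor of $h^+$ vanishes together with its derivative.

Client $j$ has $s_0\ge1-\beta$ throughout this phase. Once its $s_{l-1}$ stays at least $1-\beta$, the deficit $d_k=1-s_l$ obeys

$$
d_{k+1}\le(1-\lambda\eta_k)d_k+1-A_k(j,j).
$$

After further learning rates totalling $\lambda^{-1}\log(2/\beta)$, the deficit therefore stays at most $\beta$. The learning rates strictly between the noise term and the last iteration sum to at least

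$$
\mathcal T(\beta)-3\ge N\big(1+\lambda^{-1}\log(2/\beta)\big).
$$

So client $j$ has $s_a\ge1-\beta$ before the last mixing.

**After $I_a$.** The last matrix has unit column sums. Condition 3 and $|U|\ge2$ thus give $A_k(i,j)\le1-8\beta$ for every $i$. After this mixing:

- every client lies in the box where all $s_l\in[0,1-4\beta]$;
- every client has $s_a\ge\zeta/2$;
- every client in $U$ has $s_a\ge4\beta$.

On this box, $h_a$ and its gradient agree with those of $c_0w^2D_a^2\psi((s_a-u)/w)$. A gradient step can only lower $s_a$, and cannot cross $u\ge0$. Mixing also preserves the box. Hence $\mu(h_a)\ge0$ at all later iterates.

Let $a<N$. The gradient vanishes in the box when $s_a\ge2\beta$. By condition 4, the clients in $U$ keep $s_a\ge3\beta$ until the end of $I_N$. Their margin in this block is then $c_0\beta^2D_a^2$.

Let $a=N$. Every client keeps $s_N\ge\zeta/2\ge u+w$ at all later times. Its margin is $c_0w^2D_N^2\ge K$, by the choice of $N$.

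**Final result.** At any time, at most one block $h_a$ has negative margin, and only at client $j$. For $a\ge2$, the margin of block $a-1$ covers the deficit (9). For $a=1$, the deficit is at most $1/4$.

Up to the end of $I_N$, (8) therefore gives $\mu(f)\ge1-\frac14-\frac12-\frac14=0$. Later, block $N$ contributes at least $K$, which covers the entire load term. In case (A), (8) gives $\mu(f)\ge0$ directly.

Take $F$ from Lemma 5 and give it to every client. It has the same trajectories as $f$, and $F(0)-\inf F\le1$. At every iterate, its derivative in $t$ is $-\sqrt\epsilon$. ∎

### C.3 Constructing the Matrices

Fix an integer $p\ge1$ and let the integer $q$ be large. Constants in $O(\cdot)$ may depend on $n,p,\sigma$. Put

$$
K=q^{p(3n+1)},\quad\epsilon=q^{-(2p+2)},\quad\zeta=K^{-2},\quad b_l=\tfrac12(64nq)^{-l},\quad\beta_l=\frac{b_l}{8n}.
$$

Divide time into nested periods. Their types, from shortest to longest, are

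$$
(2,p),(2,p-1),\dots,(2,0),\ (3,p),\dots,(3,0),\ \dots,\ (n,p),\dots,(n,0).
$$

A shortest period has $q^{4p}$ iterations. Periods of type $(j,l)$ are grouped into parents of the next type, $q$ at a time if $l\ge1$ and $q^{2p}$ at a time if $l=0$. The parent of the periods of type $(n,0)$ is the whole horizon. Its length is $q^{4p}q^{3p(n-1)}=K$.

Let $J_j$ average clients $1,\dots,j$ uniformly and fix the others. If $(j,l)$ is the longest type of a period ending with iteration $k$, set

$$
A_k=(1-b_l-n\zeta)I+b_lJ_j+\zeta\mathbf 1\mathbf 1^T .
$$

If no period ends there, set $A_k=(1-n\zeta)I+\zeta\mathbf 1\mathbf 1^T$. These matrices are symmetric and doubly stochastic, with entries at least $\zeta$.

Fix a schedule for which case (A) fails. Let $k^*$ be maximal with $\operatorname{load}[0,k^*)\le1/(2\epsilon)$. This load is at least $q^{2p+2}/2-1$. From now on, count only the load before $k^*$. Call a period of type $(j,l)$ *heavy* if its load is at least $\mathcal T(\beta_l)$.

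We claim that some parent has at least $N+1$ heavy children. Here $N=O(\log q)$. A shortest period has load at most $q^{4p}\eta^*=O(q^{2p-2})$. The non-heavy children of any parent have total load at most

$$
\max\{q\,\mathcal T(\beta_p),\ q^{2p}\mathcal T(\beta_0)\}=O(q^{2p+1}\log^2q).
$$

If every parent had at most $N$ heavy children, induction over the fixed number of types would bound the total load by $q^{2p+1}(\log q)^{O(1)}$. This is a contradiction for large $q$.

Let $I_1,\dots,I_N$ be the first $N$ heavy children of such a parent, and let $(j,l)$ be their type. Take $U=\{1,\dots,j\}$ and $\beta=\beta_l$. We check the four conditions of case (B).

1. A further heavy child follows $I_N$, so all these intervals end before $k^*$.
2. Inside $I_a$, a matrix $J_{j'}$ with $j'<j$ fixes client $j$. For large $q$, the required sum is thus at most
$$
\sum_{d\ge1}q^db_{l+d}+Kn\zeta\le\frac{b_l}{32n}+\frac nK\le\frac\beta2 .
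$$
3. No $I_a$ is the last child of its parent. Its last matrix therefore has type $(j,l)$, and $A_k(i,j)\ge b_l/j\ge8\beta$ for $i\in U$.
4. From the start of $I_1$ to the end of $I_N$, only matrices $J_{j'}$ with $j'\le j$ occur. The required sum is at most $Kn\zeta\le\beta$.

In either case, Lemma 6 gives the lower bound

$$
\epsilon=K^{-\frac2{3n+1}(1+1/p)}.
$$

For a general horizon, use the smallest $q$ with $q^{p(3n+1)}\ge K$, extend the schedule by zeros, and truncate the matrices. This loses only a constant factor. Choosing $p>1/\alpha$ proves Theorem 2. ∎

## D Proof of Theorem 3

**Part (a).** Lemma 2 with $y=x_0$ and $B=K$ gives

$$
\|x_k^i-\phi_k(x_0)\|_*\le e^{\eta LK}\eta\sigma\sqrt K=\frac{\sigma\log K}{4LK^{1/4}} .
$$

By convexity, the same bound holds for $u_k$. Gradient descent satisfies

$$
\frac1K\sum_{k<K}\|\nabla F(\phi_k(x_0))\|^2\le\frac{2\Delta}{\eta K}=\frac{8L\Delta}{\log K}.
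$$

Combine the two estimates using smoothness and $\|a+b\|^2\le2\|a\|^2+2\|b\|^2$.

For the remaining parts, normalize as in Section C.

**Part (b).** Put $S=2+9\log(2K/\sigma)$ and $\epsilon=1/(4S)$. Start at the origin, with

$$
F(t,y)=\varphi(t)+\tfrac14\cos y,\qquad\varphi'(t)=-\min\Big\{\sqrt\epsilon,\ \Big(\frac1{4\sqrt\epsilon}+\sqrt\epsilon-t\Big)^+\Big\}.
$$

This function is $1$-smooth and has initial gap at most one. While $\sum_{l<k}\eta_l\le S$, its derivative in $t$ at $u_k$ is $-\sqrt\epsilon$.

At the first iteration with $\eta_k\ge1/K$, if there is one, use the clock to give client 1 a noise term that sets $|y|=\sigma/(2K)$. The other clients stay at $y=0$. The learning rates up to and including this iteration sum to at most $2$.

Afterwards, client 1's value of $|y|$ never decreases and stays in $(0,\pi)$. While it is at most $1$, each step multiplies it by at least $1+\eta_k/8\ge e^{\eta_k/9}$. Thus $|y|\ge1$ once $\sum_{l<k}\eta_l>S$. The $y$-coordinate of $u_k$ then has absolute value in $[1/n,\pi/2]$. Hence, at all times,

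$$
\|\nabla F(u_k)\|^2\ge\min\{\epsilon,\ 1/(64n^2)\}.
$$

**Part (c).** In Lemma 6, take $\zeta=K^{-2}$, $\beta=1/(8n)$, $\mathcal T=\mathcal T(\beta)$, and

$$
\epsilon=\frac1{8N\mathcal T}=\Omega(1/\log^2K).
$$

Divide time into $N$ periods of length $1$, then $N$ of length $2$, then $N$ of length $4$, and so on. Use $J_n$ at the last iteration of each period, and $(1-n\zeta)I+\zeta\mathbf 1\mathbf 1^T$ otherwise.

If $\eta>\eta^*$ or $\eta K\le4N\mathcal T$, case (A) holds. Otherwise, let $i$ be minimal with $\eta2^i\ge\mathcal T$, so that $\eta2^i\le2\mathcal T$. The $N$ periods of length $2^i$ end before iteration $N2^{i+1}\le4N\mathcal T/\eta<K$. They satisfy case (B), with $U$ the set of all clients and any $j$. Lemma 6 completes the proof. ∎
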